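# THE PRICE OF ADAPTATION IN DECIDING BETWEEN A POSITIVELY BIASED DISTRIBUTION AND ITS MIRROR IMAGE

Claude

*Autonomous unpublished manuscript*

A choice between an unknown distribution and its mirror image is considered when only the sign of the log-likelihood ratio at each sample point is known. One rule is shown to attain the fraction $0.35309\ldots$ of the Chernoff exponent for every such distribution, and an example with two nuisance values shows that no larger fraction can be guaranteed. If the likelihood ratio is also known to be monotone, the sharp fraction is $1/2$. The overall maximum likelihood rule does not attain the first constant. For shifts of symmetric unimodal densities the best fraction lies between $0.353$ and $0.434$, and it tends to $1/2$ for weak signals.

## 1 Symmetric Decision Problem and Partial Adaptation

Let $n$ independent observations have the form $x=(s,y)$, where $s=\pm1$ and $y$ belongs to a Borel set $\mathcal Y\subset R^d$ with at least two points. A real observation, for instance, is described by its sign and its absolute value. If $F$ is the law of $(s,y)$, denote by $\bar F$ the law of $(-s,y)$. A rule $\delta$ should take the value 1 when the sample comes from $F$, and the value 2 when it comes from $\bar F$. Its error exponent is

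$$e(\delta,F)=\liminf_{n\to\infty}-\frac1n\log\max\{F^n(\delta=2),\ \bar F^n(\delta=1)\}.$$

Put $R_F(y)=E^F(s\mid y)$. For known $F$ the largest exponent (Chernoff, 1952) is, by symmetry,

$$C(F)=-\log b(F),\qquad b(F)=\int\sqrt{dF\,d\bar F}=E^F\sqrt{1-R_F^2(y)}.$$

Here $F$ is a nuisance parameter ranging over a class $\mathcal A$. Rukhin (1984, 2000) calls a rule adaptive if it attains $C(F)$ throughout $\mathcal A$, and gives an existence criterion for finite classes; see also Liese and Miescke (1999). In Section 3 of Rukhin (2000) adaptation is shown to fail already for shifts of the normal and double exponential densities. The criterion does not say how much is then lost, or whether anything can be saved when the error density is entirely unknown.

Following Feder and Merhav (2002), we measure what can be saved by

$$\xi(\mathcal A)=\sup_\delta\ \inf\left\{\frac{e(\delta,F)}{C(F)}:\ F\in\mathcal A,\ 0<C(F)<\infty\right\}.$$

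We evaluate this quantity for two nonparametric classes,

$$\mathcal S=\{F: R_F\ge0\},\qquad \mathcal M=\{F: R_F\ge 0,\ R_F \text{ is nondecreasing}\},$$

the second being defined when $\mathcal Y\subset R$. These are forms of positive biasedness in the sense of Yanagimoto and Sibuya (1972).

The class $\mathcal S$ describes a binary message repeated over a symmetric channel, when one knows which message each output favors, but not how strongly. It contains all densities $f(x-\mu)$ with $\mu>0$ and $f$ symmetric and unimodal. If $f$ is also log-concave, the likelihood ratio is monotone, and the shift belongs to $\mathcal M$.

Let $\gamma=0.293815\ldots$ be the positive root of $(1+\gamma)^{1+\gamma}=2\gamma^\gamma$, and put

$$\xi_*=\frac{1-\gamma}{2}=0.35309\ldots$$

**Theorem 1** *There is a rule $\delta$ such that $e(\delta,F)\ge\xi_*C(F)$ for all $F\in\mathcal S$. There are two members of $\mathcal S$ such that no rule satisfies the strict inequality at both. Thus $\xi(\mathcal S)=\xi_*$.*

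**Theorem 2** *Let $\mathcal Y\subset R$. There is a rule $\delta$ such that $e(\delta,F)\ge C(F)/2$ for all $F\in\mathcal M$, and $\xi(\mathcal M)=1/2$.*

In particular, at most half of the exponent need be lost in the example of Rukhin (2000), even if all symmetric log-concave densities and all shifts are admitted together. Both rules are explicit, and no smoothness, moment or weak-signal condition is imposed. The statements concern a fixed $F$ as $n\to\infty$.

Feder and Merhav (2002) obtain optimal rules by weighting the likelihoods, much as in Rukhin's rule, with a fraction of the optimal exponent. The best fraction is then the value of a variational problem to be solved for each family; for random codes see Akirav and Merhav (2007). We know of no earlier solution for $\mathcal S$ or $\mathcal M$. The value $1/2$ has a local precedent in the maximin efficiency $(1+\varrho)/2$ for two scores with correlation $\varrho$ (Gastwirth, 1966). The smaller constant $\xi_*$ is a nonlocal effect: the least favorable distributions have $b(F)=0.227\ldots$

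In the related problem of finite-sample location estimation, Wang and Gao (2026) attain the two-point testing rate up to universal constants for symmetric log-concave errors. Compton and Valiant (2025) show that for symmetric unimodal errors this is impossible even up to logarithms. Theorem 1 shows that the decision problem, in terms of exponents, retains a fixed fraction on that larger class.

## 2 The Constant $\xi_*$: Proof and Corollaries

Let $K(Q,F)$ be the Kullback–Leibler information number. Our first lemma collects standard arguments of Hoeffding (1965) and Tusnády (1977).

Fix nested partitions of $\mathcal Y$ into $m_n=o(n/\log n)$ cells which together generate the Borel sets. On the line the cells are to be intervals. Let $Q_n$ be the empirical distribution of the sign and the cell number. Any extended real function $T$ of such distributions with $T(\bar Q)=-T(Q)$ defines a rule $\delta_T$, which equals 1 if and only if $T(Q_n)>0$.

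**Lemma 1** (a) *For any rule $\delta$ and any distributions $F,G,Q$, either $e(\delta,F)\le K(Q,F)$ or $e(\delta,G)\le K(Q,\bar G)$.*

(b) *Let $\mathcal A$ be $\mathcal S$ or $\mathcal M$, and let $\varphi:[0,1]\to(-\infty,\infty]$ be continuous. Suppose that on each space $\{\pm1\}\times\{1,\dots,m\}$ the inequality $T(Q)\le0$ implies $K(Q,F)\ge\varphi(b(F))$ for all strictly positive $F\in\mathcal A$. Then $e(\delta_T,F)\ge\varphi(b(F))$ for all $F\in\mathcal A$ on the original space.*

PROOF. (a) One of the two decisions, say 2, has $Q^n$-probability at least $1/2$ for infinitely many $n$. We may assume $K(Q,F)<\infty$. By the law of large numbers, $dQ^n/dF^n\le e^{n(K(Q,F)+\epsilon)}$ with $Q^n$-probability tending to one. Hence $F^n(\delta=2)\ge e^{-n(K(Q,F)+\epsilon)}/4$ infinitely often.

(b) On a finite space the strictly positive members are dense in $\mathcal A$, so by continuity the hypothesis holds for all members. The grouped version $F_n$ of $F$ belongs to $\mathcal A$. There are at most $(n+1)^{2m_n}$ values $Q$ of $Q_n$, each of probability at most $e^{-nK(Q,F_n)}$. Both error probabilities are therefore at most

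$$(n+1)^{2m_n}\exp\{-n\varphi(b(F_n))\}.$$

By martingale convergence $R_{F_n}\to R_F$ almost surely, so that $b(F_n)\to b(F)$. □

We now work on a finite space. Write $Q(\pm1,j)=w_j(1\pm r_j)/2$, discard the cells with $w_j=0$, and put $\langle z\rangle=\sum_j w_jz_j$. With $h(v)=-v\log v-(1-v)\log(1-v)$, let

$$\ell(r)=\log2-h\Big(\frac{1-r}2\Big)=\sup_t\,[rt-\log\cosh t],\qquad |r|\le1 .$$

This function is even, $\ell''\ge1$, and $\ell(r)\le|r|\log2$.

For the class $\mathcal S$ let $u$ be the positive part of the vector $r$. For $\mathcal M$ let $u$ be the positive part of the nondecreasing least squares fit to $r$ with weights $w$. Then $0\le u\le1$, and

$$\langle rt\rangle\le\langle ut\rangle,\qquad \langle r\phi(u)\rangle=\langle u\phi(u)\rangle. \tag{1}$$

Here $t$ is any nonnegative vector, nondecreasing in the case of $\mathcal M$, and $\phi$ is any function with $\phi(0)=0$. For $\mathcal S$ this is obvious. For $\mathcal M$ it follows from the characterization of isotonic regression (Robertson, Wright and Dykstra, 1988, Chapter 1). Define

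$$I=\langle\ell(r)\rangle,\qquad A=\langle\ell(u)\rangle,\qquad a=\langle u\rangle,\qquad V=\langle u^2\rangle,$$

and let $\bar u,\bar A,\bar a$ be the same quantities for $\bar Q$. Notice that $\ell(a)\le A\le a\log2$.

**Lemma 2** *For $k\ge0$ and $0\le r\le1$ let*

$$L_k(r)=\sup_{t\ge0}\Big[rt-\log\frac{\cosh t+k}{1+k}\Big].$$

*If $k\ge1$ and $c=(1+k)/2$, then*

$$L_k(r)\le2\ell(r)+r\log c-r(1-r)\log(k/c).$$

PROOF. Put $\sigma=\sqrt{1+(k^2-1)r^2}$. For $r<1$ the supremum is attained at $e^t=(kr+\sigma)/(1-r)$, and $L_k'(r)=t$. Thus $\Delta=L_k-2\ell$ satisfies

$$\Delta'(r)=\log\frac{kr+\sigma}{1+r},\qquad \Delta''(r)=\frac{k^2-1}{\sigma(k+\sigma)},$$

so that $\Delta'''\le0$. Also $\Delta(0)=0$, $\Delta(1)=\log c$ and $\Delta'(1)=\log k$. The quadratic $q(r)=r\log c-r(1-r)\log(k/c)$ has the same three values. By the Hermite interpolation formula, $\Delta(r)-q(r)=\Delta'''(\zeta)\,r(1-r)^2/6\le0$ for some $\zeta\in(0,1)$. □

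**Lemma 3** *Let $F$ be a strictly positive member of the class under consideration, and $b=b(F)$. Then $K(Q,F)\ge I-A$, and for $k\ge1$, $c=(1+k)/2$,*

$$K(Q,F)\ge I-2A+\log\frac{2c^{1-a}}{1+kb}+(a-V)\log\frac kc. \tag{2}$$

PROOF. Write $F(\pm1,j)=z_je^{\pm t_j}/2$. Then $\sum z_j=b$, $\sum z_j\cosh t_j=1$, and $t$ is admissible in (1). For $k\ge0$ Jensen's inequality gives

$$\Big\langle\log\frac{w}{z(\cosh t+k)}\Big\rangle\ge-\log(1+kb).$$

Therefore

$$K(Q,F)=I-\langle rt\rangle+\Big\langle\log\frac wz\Big\rangle\ge I+\log\frac{1+k}{1+kb}-\langle L_k(u)\rangle .$$

It remains to use $L_0=\ell$ and Lemma 2. □

For the rest of this section the class is $\mathcal S$. Then $I=A+\bar A$ and $a+\bar a=\langle|r|\rangle\le1$. The last term of (2) is nonnegative, so with $D=A-\bar A$,

$$K(Q,F)+D\ge\log\frac{2c^{1-a}}{1-b+2cb},\qquad c\ge1. \tag{3}$$

Write $\xi=\xi_*$. For $\gamma\le a\le1-\xi$ put

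$$\Phi(a)=a\log2+(1-a)\log(1-a)-(1-\xi-a)\log(1-\xi-a)+(1-\xi)\log(1-\xi).$$

Set $\Phi(a)=\Phi(\gamma)$ for $a<\gamma$, and $\Phi(a)=-\infty$ for $a>1-\xi$. On $(\gamma,1-\xi)$,

$$\Phi'(a)=\log\frac{2(1-\xi-a)}{1-a}<0,\qquad\Phi''(a)=-\frac{\xi}{(1-a)(1-\xi-a)} . \tag{4}$$

The equation defining $\gamma$ says precisely that $\Phi(1/2)=0$.

Also let $\psi(b)=\log[2b^\xi/(1+b)]$. This function increases up to $b_1=\xi/(1-\xi)=0.545\ldots$ and then decreases to $\psi(1)=0$.

**Lemma 4** *For strictly positive $F\in\mathcal S$ with $b=b(F)$,*

$$K(Q,F)-\xi C(F)+D\ \ge\ \begin{cases}\Phi(a),& b\le b_1,\\ \psi(b),& b\ge b_1.\end{cases}$$

PROOF. The choice $c=1$ in (3) gives the bound $\psi(b)$ for every $b$.

The right-hand side of (3) is nonincreasing in $a$, so for the first bound we may assume $\gamma\le a\le1-\xi$. Then $b_a=(1-a)/(1+a)\le b_1$. If $b\le b_a$, take $c=(1-a)(1-b)/(2ab)\ge1$. The resulting bound is

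$$a\log2-h(a)-a\log(1-b)-(1-\xi-a)\log b,$$

whose infimum over $0<b<1$ is $\Phi(a)$. At $b=b_a$ this choice is $c=1$. Hence $\psi(b)\ge\psi(b_a)\ge\Phi(a)$ for $b_a\le b\le b_1$. □

Let $\pi(a)=\max\{0,-\Phi(a)\}$, which vanishes exactly for $a\le1/2$. The rule of Theorem 1 is given by

$$T=A+\pi(a)-\bar A-\pi(\bar a). \tag{5}$$

At most one of the two corrections is nonzero, so $T$ is well defined. The next lemma shows that the correction which protects one hypothesis never costs the other too much.

**Lemma 5** *If the statistic (5) is nonpositive, then $K(Q,F)\ge\xi C(F)$ for all strictly positive $F\in\mathcal S$.*

PROOF. By Lemma 4 the conclusion holds if $D\le-\pi(a)=\min\{0,\Phi(a)\}$. The only remaining case is

$$\bar a=\tfrac12+\eta,\qquad a=\tfrac12-\eta-2v,\qquad 0<D\le\pi(\bar a),$$

with $\eta>0$ and $v\ge0$. Since $D=2A-I$, $A\le a\log2$ and $I\ge\ell(1-2v)=\log2-h(v)$,

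$$D+\eta\log4\le h(v)-v\log16. \tag{6}$$

The maximum of the right-hand side is $\log(17/16)<0.0607$, so $\eta<0.044$. As $h(v)\le v\log(e/v)$ and $\log z\le z/e$, the same side is at most

$$2v\log\frac{\sqrt e}{4\sqrt v}\le\frac{\sqrt v}{2\sqrt e}.$$

Consequently

$$2v>8e(\log4)^2\eta^2>41\eta^2. \tag{7}$$

Let $\beta=-\Phi'(1/2)=-\log(2\gamma)$, so that $0.531<\beta<0.532$. By (4), $|\Phi''|<4.82$ on $(\gamma,1/2]$ and $|\Phi''|<7.6$ on $[1/2,0.544]$. Thus

$$D\le\beta\eta+3.8\eta^2,\qquad\Phi(\tfrac12-z)\ge\beta z-2.41z^2\quad(0\le z\le0.05). \tag{8}$$

Using (8) when $\eta\le0.03$ and (6) when $\eta\ge0.03$, we find $D<0.02$.

We claim that $D\le\Phi(a)$. If $a\le0.45$, then $\Phi(a)\ge\Phi(0.45)>0.02$ by (8). If $a>0.45$, put $z=\eta+41\eta^2$. By (7), $z<\frac12-a<0.05$, whence $\eta<0.025$ and $z<2.025\eta$. Therefore

$$\Phi(a)\ge\Phi(\tfrac12-z)\ge\beta\eta+(41\beta-2.41\cdot2.025^2)\eta^2\ge\beta\eta+11\eta^2\ge D .$$

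Lemma 4 now settles the case $b\le b_1$. It also settles $b_1\le b\le0.7$, where $\psi(b)\ge\psi(0.7)>0.036>D$. For $b>0.7$ the first bound of Lemma 3 gives

$$K(Q,F)\ge\bar A\ge\ell(1/2)>0.13>\xi\log(1/0.7)>\xi C(F).\qquad\square$$

PROOF OF THEOREM 1. The first statement follows from Lemmas 5 and 1(b).

For the second, label two points of $\mathcal Y$ by 1 and 2, and let

$$F(1,1)=1-b,\qquad F(1,2)=F(-1,2)=b/2. \tag{9}$$

Obtain $G$ from $F$ by interchanging the two points. Both belong to $\mathcal S$, and $b(F)=b(G)=b$. If $Q$ puts mass $1/2$ at each of $(1,1)$ and $(-1,2)$, then

$$K(Q,F)=K(Q,\bar G)=-\tfrac12\log[2b(1-b)]. \tag{10}$$

For $b=b_*=\gamma/(1+\gamma)$ the definition of $\gamma$ gives $2b(1-b)=b^{1-\gamma}$. So (10) equals $\xi_*C(F)=\xi_*C(G)$, and Lemma 1(a) applies. □

Mixing $F$ and $G$ with a small multiple of the uniform distribution on the four sample points changes these numbers arbitrarily little. Thus mutual absolute continuity would not raise the constant.

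Theorem 1 extends to any number of decisions when each pair of them is related by a reflection.

**Corollary 1** *Let $\theta_1,\dots,\theta_g$ be known distinct points of $R^d$. Under the $i$-th hypothesis let the density be $f(\|x-\theta_i\|)$, with $f$ nonincreasing and unknown. There is a rule whose largest error probability has, for every $f$, at least $\xi_*$ times the optimal exponent for known $f$.*

PROOF. Reflection in the hyperplane bisecting $\theta_i$ and $\theta_k$ interchanges the two densities. Let $s=1$ on the side of $\theta_i$, and let $y$ be $x$ or its reflection, whichever lies on that side. This is a problem of the class $\mathcal S$, with Chernoff exponent $C_{ik}$, say.

Apply Theorem 1 to every pair, and select the index that wins all its comparisons, if there is one. By the union bound the exponent is at least $\xi_*\min_{i\ne k}C_{ik}$. For known $f$ the optimum is $\min_{i\ne k}C_{ik}$ (Rukhin, 2000, Theorem 1). □

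One can also find the exact minimax exponent at each level of difficulty.

**Corollary 2** *Let $\mathcal Y$ have at least three points, and $0<b<1$. Then*

$$\sup_\delta\ \inf_{F\in\mathcal S,\ b(F)\le b}e(\delta,F)=\begin{cases}-\frac12\log[2b(1-b)],& b\le1/3,\\[2pt] \log[2/(1+b)],& b\ge1/3.\end{cases}$$

PROOF. Take $c=\max\{1,(1-b)/(2b)\}$ and $T=D+\frac12(a-\bar a)\log c$. If $T\le0$, then (3) and $a+\bar a\le1$ give

$$K(Q,F)\ge\log\frac{2\sqrt c}{1+(2c-1)b(F)} .$$

This bound decreases in $b(F)$ and has the stated value at $b(F)=b$. Lemma 1(b) shows that this value is attained.

For $b\le1/3$ the converse is (10). For $b\ge1/3$ use three points, with

$$F(1,1)=1-b,\qquad F(\pm1,2)=\frac{1-b}4,\qquad F(\pm1,3)=\frac{3b-1}4,$$

and obtain $G$ by interchanging the points 1 and 2. Then $b(F)=b(G)=b$. The measure $\sqrt{F\bar G}$ has mass $(1+b)/2$, and its normalization $Q$ satisfies $K(Q,F)=K(Q,\bar G)=\log[2/(1+b)]$. □

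At $b=b_*$ the value in Corollary 2 is $\xi_*\log(1/b)$. So the worst-case efficiency would be no better if the Chernoff exponent were revealed to the statistician.

## 3 Overall Maximum Likelihood Rule and Example

On a finite space $\min_{F\in\mathcal S}K(Q,F)=\bar A$. The lower bound is in Lemma 3, and equality holds for $F(\pm1,j)=w_j(1\pm u_j)/2$. Thus the overall maximum likelihood rule $\delta_0$ for the grouped data corresponds to $T=A-\bar A$. Statistics of this kind occur in tests of symmetry (Dykstra, Kochar and Robertson, 1995) and of qualitative interaction (Gail and Simon, 1985).

**Proposition 1** *For all $F\in\mathcal S$ with $C(F)<\infty$,*

$$e(\delta_0,F)\ge\log\frac2{1+b(F)}\ge\frac{C(F)}2-\frac{C(F)^2}8. \tag{11}$$

*However, when $\mathcal Y=\{1,2\}$, there is a strictly positive $F\in\mathcal S$ with $e(\delta_0,F)<\xi_*C(F)$.*

PROOF. The first inequality follows from (3) with $c=1$ and Lemma 1(b). Its right-hand side equals $C/2-\log\cosh(C/2)$, which gives the second.

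For the last claim modify (9), with $b=b_*$, by dividing the mass at $y=1$ between the signs $+$ and $-$ in proportions $1-v^2$ and $v^2$. The resulting $F_v$ has $C(F_v)=-\log b_*+O(v)$ as $v\downarrow0$.

Put $\tau=\frac12-h(v)/(4\log2)$, and let

$$Q(1,1)=(1-\tau)(1-v),\qquad Q(-1,1)=(1-\tau)v,\qquad Q(-1,2)=\tau .$$

For this distribution $\bar A-A=h(v)^2/(4\log2)>0$, so $Q^n(\delta_0=2)\to1$. The argument of Lemma 1(a) gives $e(\delta_0,F_v)\le K(Q,F_v)$. Here

$$K(Q,F_v)=\tau\log\frac{2\tau}{b_*}+(1-\tau)\Big[\log\frac{1-\tau}{1-b_*}+h(v)+O(v)\Big].$$

Expanding at $\tau=1/2$ and using $h(v)^2=O(v)$, we obtain

$$K(Q,F_v)-\xi_*C(F_v)=h(v)\Big[\frac12-\frac{\log(2/\gamma)}{4\log2}\Big]+O(v).$$

The bracket is negative because $\gamma<1/2$, and $h(v)/v\to\infty$. □

So the correction in (5) cannot be omitted.

## 4 Adaptation for Monotone Likelihood Ratios

In this section $u$ and $\bar u$ are the isotonic fits belonging to $\mathcal M$. The rule of Theorem 2 is given by

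$$T=\begin{cases}a-\bar a,&\max(a,\bar a)\ge3/8,\\ A-\bar A,&\text{otherwise.}\end{cases} \tag{12}$$

Monotonicity forces the two fits to overlap, which has the following consequences.

**Lemma 6** *One has $I\ge A+\bar A+a\bar a$ and $\langle|r|\rangle\ge a+\bar a+\min(a,\bar a)$.*

PROOF. For $0<\theta<1$ let $t=\operatorname{artanh}(\theta u)$ and $\bar t=\operatorname{artanh}(\theta\bar u)$. We have

$$\ell(r)\ge r(t-\bar t)-\log\cosh(t-\bar t),\qquad\cosh(t-\bar t)=(1-\theta^2u\bar u)\cosh t\cosh\bar t .$$

By the identity in (1),

$$I\ge\langle ut-\log\cosh t\rangle+\langle\bar u\bar t-\log\cosh\bar t\rangle+\theta^2\langle u\bar u\rangle .$$

Letting $\theta\uparrow1$ gives $I\ge A+\bar A+\langle u\bar u\rangle$. Both fits are nondecreasing, so $\langle u\bar u\rangle\ge a\bar a$ by Chebyshev's inequality.

The tail sums $\sum_{i\ge j}w_ir_i$ start from the empty sum 0. By (1) they take the value $a$ on the tail $\{u>0\}$ and the value $-\bar a$ on the tail $\{\bar u>0\}$. Their total variation is $\langle|r|\rangle$, and the second inequality follows. □

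PROOF OF THEOREM 2. Suppose that the statistic (12) is nonpositive. We use the increasing function

$$\kappa(r)=\frac{\ell(r)}{r^2}=\frac12+\frac{r^2}{12}+\frac{r^4}{30}+\cdots,\qquad 0\le r\le1,$$

whose series has positive coefficients.

In both cases below $a<1/2$. Put $M=1-2a+V$ and $\lambda=V/M$. Since $V\le a$, one has $\lambda\le a/(1-a)<1$.

For strictly positive $F\in\mathcal M$ and $C=C(F)$, take $k=e^C$ in (2). Then $\log c=C/2+\log\cosh(C/2)$, and

$$K(Q,F)-\frac C2\ge I-2A+M\log\cosh\frac C2-\frac{VC}2\ge I-2A-M\ell(\lambda).$$

By Lemma 1(b), the first statement of the theorem will follow from

$$I-2A\ge V\lambda\kappa(\lambda). \tag{13}$$

*Case 1: $\bar a\ge3/8$ and $a\le\bar a$.* Lemma 6 gives $\bar a+2a\le\langle|r|\rangle\le1$. Hence $a\le1/3$, $\lambda\le3a/2\le1/2$, and

$$V\lambda\kappa(\lambda)\le\tfrac32\kappa(\tfrac12)a^2\le0.8a^2 .$$

The tangent to $\ell$ at $3/5$ is $r\log2-\log(5/4)$. Since $\ell''\ge1$,

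$$I\ge\ell(\tfrac38+2a)\ge(\tfrac38+2a)\log2-\log\tfrac54+\tfrac12(2a-\tfrac9{40})^2 .$$

Together with $A\le a\log2$ this yields

$$I-2A-V\lambda\kappa(\lambda)\ge1.2a^2-0.45a+0.062>0 .$$

*Case 2: $a,\bar a<3/8$ and $A\le\bar A$.* We may assume $a>0$. By Lemma 6 and $\bar A\le\bar a\log 2$,

$$I-2A\ge a\bar a\ge aA/\log2. \tag{14}$$

Let $p=V/a\le1$. Jensen's inequality for the convex function $\ell(r)/r$, with weights $w_ju_j/a$, gives $A\ge V\kappa(p)$. Further,

$$\lambda=\frac{ap}{1-a(2-p)}\le\frac{8ap}{2+3p},\qquad\kappa(\lambda)\log2\le\kappa(\tfrac35)\log2<\tfrac38 .$$

Thus $V\lambda\kappa(\lambda)\log2\le 3paV/(2+3p)$, and by (14) it suffices to check that $\kappa(p)\ge3p/(2+3p)$. One has

$$(2+3p)\kappa(p)-3p\ge1-\frac{3p}2+\frac{p^2}6+\frac{p^3}4+\frac{p^4}{15}+\frac{p^5}{10}.$$

This polynomial is convex on $[0,1]$. At $p=0.9$ its value exceeds $0.07$ and its slope lies in $(-0.08,0)$, so it is positive on $[0,1]$. This proves (13).

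To show that $1/2$ cannot be improved, take two points $y_1<y_2$, a small $\epsilon>0$, and $\tau=\epsilon^2/(8\log2)$. Define three distributions as follows.

| | masses at $y_1,\ y_2$ | means of $s$ at $y_1,\ y_2$ |
|---|---|---|
| $F$ | $1-\tau,\ \tau$ | $\epsilon,\ \epsilon$ |
| $G$ | $1-2\tau,\ 2\tau$ | $0,\ 1$ |
| $Q$ | $1-\tau,\ \tau$ | $\epsilon/2,\ -1$ |

Then $F,G\in\mathcal M$. As $\epsilon\to0$, one has $C(F)\sim\epsilon^2/2$ and $C(G)\sim2\tau$, while

$$K(Q,F)\sim\frac{\epsilon^2}8+\tau\log2=\frac{\epsilon^2}4,\qquad K(Q,\bar G)\sim\frac{\epsilon^2}8+\tau(1-\log2)=\tau .$$

Lemma 1(a) gives $\xi(\mathcal M)\le1/2$. □

## 5 Further Examples

Let $\mathcal U$ be the class of densities $f(x-\mu)$ on the line with $\mu>0$ and $f$ symmetric about zero and unimodal. Let $\mathcal L$ be its log-concave subclass.

### 5.1 Unimodal and Log-Concave Families

**Proposition 2** *One has $\xi_*\le\xi(\mathcal U)<0.434$, whereas $\xi(\mathcal L)\ge1/2$.*

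PROOF. The lower bounds follow from Theorems 1 and 2.

Let $F$ be uniform on $(-1,6)$. Let $\bar G$ have density $81/93$ on $(-1,0)$ and $1/93$ on the rest of $(-7,6)$. Then $F,G\in\mathcal U$, with centers $5/2$ and $1/2$, and

$$C(F)=\log(7/2)>1.2527,\qquad C(G)=\log(93/28)>1.2003 .$$

Let $Q$ spread the mass $q=0.594$ uniformly over $(-1,0)$, and the remaining mass uniformly over $(0,6)$. Then

$$K(Q,F)=q\log(7q)+(1-q)\log\frac{7(1-q)}6<0.5432,$$

$$K(Q,\bar G)=q\log\frac{93q}{81}+(1-q)\log\frac{93(1-q)}6<0.5196 .$$

Both ratios to the corresponding Chernoff exponents are below $0.434$, and Lemma 1(a) applies. □

So adaptation is strictly more expensive under unimodality than under log-concavity. We have not determined the exact values of $\xi(\mathcal U)$ and $\xi(\mathcal L)$.

### 5.2 Unimodal Families with a Weak Signal

Let $\mathcal U_\epsilon=\{F\in\mathcal U: C(F)\le\epsilon\}$. Here the limiting efficiency can be found exactly. The construction uses two interlaced staircases; step densities also underlie the estimation bound of Compton and Valiant (2025).

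**Proposition 3** *For every $\epsilon>0$, $\ \frac12-\frac\epsilon8\le\xi(\mathcal U_\epsilon)\le\frac12$.*

PROOF. The lower bound is (11). For $0\le j<N$ put

$$g_j=N-j+\tfrac12(-1)^j,\qquad g_j'=N-j-\tfrac12(-1)^j,$$

and let $g_j=g'_j=0$ for $j\ge N$. Both sequences are nonincreasing.

On each interval $(j,j+1)$ with integer $j$, let $F$, $G$ and $Q$ have densities proportional to $g_{|j|}^2$, $(g'_{|j|})^2$ and $g_{|j|}g'_{|j+1|}$, respectively. Then $F,G\in\mathcal U$, both with center $1/2$. All three normalizing constants are asymptotic to $Z=2N^3/3$ as $N\to\infty$.

Apart from the last one, the differences $g_j-g_{j+1}$ alternate between 2 and 0. Hence

$$1-b(F)\sim Z^{-1}\sum_{j\ge0}(g_j-g_{j+1})^2\sim2N/Z .$$

The same holds for $G$, so that $C(F)\sim C(G)\sim2N/Z\to0$.

Write $z=g_{|j|}$ and $z'=g'_{|j+1|}$, so that $\bar G$ has density proportional to $(z')^2$. If $Z_Q$ is the normalizing constant of $Q$, then

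$$Z_QK(Q,F)\le\sum_j\Big[zz'\log\frac{z'}z-zz'+z^2\Big].$$

On the $2N-2$ intervals supporting $Q$ one has $|z-z'|=1$, and the summand is $\frac12+O(1/z)$. The other intervals contribute $O(1)$. So the sum is $N+O(\log N)$, and $K(Q,F)\le(\frac12+o(1))C(F)$.

Interchanging $z$ and $z'$ gives $K(Q,\bar G)\le(\frac12+o(1))C(G)$. Lemma 1(a) completes the proof. □

### 5.3 Arbitrary Symmetric Families

Symmetry of the error density alone guarantees no positive fraction. Let $Q=F_0$ be uniform on $(0,1)$, and let $\bar G_0$ be uniform on $(-2,-1)\cup(0,1)$. Both $F_0$ and $G_0$ are symmetric about $1/2$, and $b(F_0)=b(G_0)=0$.

Obtain $F$ and $G$ by mixing these with $N(1/2,1)$, taken with weight $\epsilon$. Then $K(Q,F)$ and $K(Q,\bar G)$ are at most $\log[2/(1-\epsilon)]$, while $C(F)$ and $C(G)$ are finite and tend to infinity as $\epsilon\to0$. By Lemma 1(a), the efficiency over all symmetric shift families is zero.
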